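\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Zero-Error Capacity of Graphs with One Unknown Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we consider zero-error codes for a channel with $q\ge2$ input symbols and $m$ memories whose graph is known to the receiver but not to the sender. A code works for all non-empty graphs exactly when it works for all graphs with one edge. We prove that the largest rate of such a code is $(2-1/q+o(1))q^{-(m+1)}$ as $m\to\infty$. The memoryless theory determines this rate only up to a factor $m+1$. The same formula holds for directed edges, which gives a sliding-window version of the solution of R\'enyi's qualitative independence problem. If the ends of the edge differ only in the first or only in the last symbol, the largest rate is exactly $2q^{-(m+1)}$ for every $m$. We further replace the edge by an unknown clique on $k=\rho q^{m+1}$ vertices, and show that the largest rate is $(1+o(1))\rho(2-\rho)\log q$ as $\log_qk\to\infty$.
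\end{abstract}
\begin{IEEEkeywords}
zero-error capacity, graph with one edge, channel with memory, compound channel, qualitative independence
\end{IEEEkeywords}

\section{Introduction}
Fix an alphabet $\mc X$ of $q\ge2$ symbols and an integer $m\ge1$, and write
$$L\triangleq m+1,\qquad Q\triangleq q^{m+1}.$$
For a sequence $\bm x=x_0x_1\cdots x_{n-1}$, we call $\bm x[i]\triangleq x_ix_{i+1}\cdots x_{i+m}$ its $i$-th \emph{window}. A channel with $m$ memories is described by a graph $G$ on the $Q$ vertices of $\mc X^L$, whose edges are the pairs of windows that the receiver can always tell apart. Sequences $\bm x,\bm y\in\mc X^n$ are \emph{distinguishable} for $G$ if $\bm x[i]$ and $\bm y[i]$ are adjacent for some $i$. A \emph{code} for $G$ is a set $\mc A_n\subseteq\mc X^n$ of pairwise distinguishable sequences, and its \emph{rate} is $\frac1n\log|\mc A_n|$. Logarithms are binary unless a base is shown.

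The largest asymptotic rate is the zero-error capacity of Shannon~\cite{Shannon}. The model with memory is due to Ahlswede \emph{et al.}~\cite{ACZ}, and the binary channels with one memory were settled in \cite{ACZ,CFK,CCGY}. In 2024, Cao, Chen and Bai~\cite{CCB} studied the graph $G(\bm u,\bm v)$ whose only edge is $\bm{uv}$, for arbitrary $q$ and $m$. Its capacity is always at least $1/(m+1)$. They built a code from two strings and proved it optimal in many cases. As they point out, this gives a code for every non-empty graph, since one may use any of its edges. That code depends on the edge chosen.

We ask what can be achieved by \emph{one code for all the graphs $G(\bm u,\bm v)$ at once}. The sender then knows only that the channel has $m$ memories and positive zero-error capacity, while the receiver knows the channel.

For memoryless channels, codes for a family of graphs were introduced by Cohen, K\"orner and Simonyi~\cite{CKS} in 1990. The family of all one-edge graphs on $q$ symbols has capacity $2/q$, with or without directions on the edges. The directed version is R\'enyi's problem on qualitatively independent partitions. For it, the upper bound is due to Poljak and Tuza~\cite{PT}, and the lower bound to Gargano, K\"orner and Vaccaro~\cite{GKV93}, who then proved a max-min theorem for arbitrary families~\cite{GKV94}. With memory, these results give the lower bound $2/(LQ)$ if disjoint windows are used as symbols, and the upper bound $2/Q$ if the overlap of windows is ignored. To our knowledge, the problem with memory has not been studied, and no better bounds are known.

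We close this gap of a factor $m+1$. As $m\to\infty$, the capacity is asymptotic to $(2-1/q)/Q$, so neither bound is tight. The term $1/q$ is caused by the few edges whose two ends can be consecutive windows of one sequence. We also consider a channel which reads every window in an unknown set of size $k=\rho Q$ and may output anything at the other windows. Its graph is a clique. For large $\log_qk$, a single code achieves the fraction $1-(1-\rho)^2$ of the noiseless capacity, and this is asymptotically optimal. Table~\ref{table} collects the results. Our codes are obtained through the theorem of~\cite{GKV94} and are not explicit.

\begin{table}[h]
\renewcommand\arraystretch{1.5}
\caption{Zero-error capacity when the sender does not know the graph}\label{table}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Unknown graph & Memoryless bounds & Capacity & Range & Theorems\\
\hline
one edge & $[\,2/(LQ),\ 2/Q\,]$ & $(2-1/q+o(1))/Q$ & $m\to\infty$ & \ref{thm:lower}, \ref{thm:upper}\\
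\hline
one edge, common prefix or suffix of length $m$ & $[\,2/(LQ),\ 2/Q\,]$ & $2/Q$ & all $m$ & \ref{thm:prefix}\\
\hline
clique on $k=\rho Q$ vertices & $[\,(\rho\log k)/L,\ \rho\log k\,]$ & $(1+o(1))\rho(2-\rho)\log q$ & $\log_qk\to\infty$ & \ref{thm:clique}\\
\hline
\end{tabular}
\end{table}

\section{Zero-Error Capacity Problem with an Unknown Graph}
We write $\Z[a,b]$ for the set of integers from $a$ to $b$. All constants implied by $O(\cdot)$ are absolute. A positive integer $d$ is a \emph{period} of a string $\bm y$ if $y_i=y_{i+d}$ whenever both symbols exist. Among the strings of a given length, fewer than $2q^B$ have a period at most $B$.

It is convenient to allow directed graphs without loops, and to regard an undirected edge as two opposite arcs. For such a graph $G$ on $\mc X^L$, write $\bm x\to\bm y$ if $(\bm x[i],\bm y[i])$ is an arc for some $i$. A set of sequences of equal length is a \emph{code} for $G$ if $\bm x\to\bm y$ for all ordered pairs of distinct members. It is a \emph{chain} for $G$ if it can be ordered so that $\bm x\to\bm y$ whenever $\bm x$ precedes $\bm y$. For undirected graphs the two notions coincide.

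\begin{defn}
For a family $\mc F$ of graphs on $\mc X^L$, let $M_n(\mc F)$ be the largest size of a subset of $\mc X^n$ which is a code for every $G\in\mc F$. The \emph{zero-error capacity} of $\mc F$ is
$$C(\mc F)\triangleq\lim_{n\to\infty}\frac1n\log M_n(\mc F).$$
\end{defn}
The limit exists because codes can be concatenated. For $W\subseteq\mc X^L$, let $G(W)$ be the graph whose edges are all the pairs in $W$. We consider the following families.
\begin{itemize}
\item For $2\le k\le Q$, $\mc F_k$ consists of the graphs $G(W)$ with $|W|=k$. Thus $\mc F_2$ is the family of graphs with one edge.
\item $\vec{\mc F}_2$ consists of the directed graphs with one arc. Clearly $C(\vec{\mc F}_2)\le C(\mc F_2)$.
\item $\mc P$ consists of the graphs $G(\bm u,\bm v)$ in which $\bm u$ and $\bm v$ have a common prefix or a common suffix of length $m$.
\end{itemize}

We use one external result. Let $D$ be a directed graph on a finite set $V$. Call $\mc B\subseteq V^\nu$ \emph{$D$-separated} if for every ordered pair of distinct $b,b'\in\mc B$, some $(b_l,b'_l)$ is an arc of $D$. For a distribution $P$ on $V$, let
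$$\Sigma(D,P)\triangleq\lim_{\epsilon\to0}\limsup_{\nu\to\infty}\frac1\nu\log\max|\mc B|,$$
where the maximum is over the $D$-separated sets whose members have empirical distributions within $\epsilon$ of $P$. The theorem of Gargano, K\"orner and Vaccaro~\cite{GKV94} (see also \cite[Ch.~11]{CK}) states that, for a finite family $\mc D$ of directed graphs on $V$, the largest subsets of $V^\nu$ which are $D$-separated for all $D\in\mc D$ have asymptotic rate
\begin{equation}\label{eq:gkv}
\max_P\min_{D\in\mc D}\Sigma(D,P).
\end{equation}
We need it in the following form.

\begin{lemma}\label{lm:direct}
Let $\bm X$ be a random sequence in $\mc X^N$. Suppose that for each $G\in\mc F$ there is a finite-valued random variable $S_G$, jointly distributed with $\bm X$, such that the support of $\bm X$ given any value of $S_G$ is a chain for $G$. Then
$$C(\mc F)\ge\frac1N\min_{G\in\mc F}H(\bm X\mid S_G).$$
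\end{lemma}
\begin{IEEEproof}
Let $V=\mc X^N$, let $P$ be the law of $\bm X$, and let $D_G$ be the relation $\to$ on $V$. Choose joint types of length $\nu$ which converge to the law of $(\bm X,S_G)$ and are supported within its support. Fix $(s_1,\dots,s_\nu)$ of the corresponding marginal type. Let $\mc B\subseteq V^\nu$ consist of the sequences having the chosen joint type with it. Then $\log|\mc B|=\nu H(\bm X\mid S_G)-o(\nu)$.

Two distinct members of $\mc B$ differ on $\{l:s_l=s\}$ for some $s$. On these coordinates they are different arrangements of the same multiset of elements of a chain. Hence each of them precedes the other in some coordinate, and $\mc B$ is $D_G$-separated. Thus $\Sigma(D_G,P)\ge H(\bm X\mid S_G)$. A $D_G$-separated subset of $V^\nu$ is a code of length $N\nu$ for $G$, so \eqref{eq:gkv} completes the proof.
\end{IEEEproof}

Our upper bounds use the standard fractional covering argument, as in Tuza's inequality for set pairs~\cite{Tuza}. Given $W$, call a window \emph{marked} if it belongs to $W$. A \emph{labelling} $\omega$ assigns a word $\omega_i\in\mc X^L$ to each window position $i$. We say that $\bm x$ \emph{agrees} with $\omega$ if $\bm x[i]=\omega_i$ whenever $\bm x[i]$ is marked. For a random labelling, the \emph{cost} of $\bm x$ is $-\log\Pr\{\bm x\text{ agrees with }\omega\}$.

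\begin{lemma}\label{lm:converse}
If $\mc A_n$ is a code for $G(W)$, then for any random labelling, $\log|\mc A_n|$ is at most the average cost of the codewords.
\end{lemma}
\begin{IEEEproof}
Two distinguishable sequences cannot agree with the same labelling. Hence the agreement probabilities of the codewords have sum at most $1$, and the claim follows from the convexity of $-\log$.
\end{IEEEproof}

\begin{example}
Let $\rho=k/Q$. In Lemma~\ref{lm:direct}, take $\bm X$ uniform on $\mc X^L$, and let $S_{G(W)}$ equal $\bm X$ if $\bm X\notin W$ and a blank otherwise. In Lemma~\ref{lm:converse}, take independent labels uniform on $W$, and average over $W$. This gives the memoryless bounds
$$\frac{\rho\log k}{L}\le C(\mc F_k)\le\rho\log k.$$
\end{example}

\section{Capacity of the Family of Graphs with One Edge}
In this section, we first give a code for all graphs with one edge, and then show that its rate is asymptotically the best possible. Finally we determine $C(\mc P)$.

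\subsection{a common code for the graphs with one edge}
\begin{theorem}\label{thm:lower}
For $q\ge2$ and $m\ge5$,
$$C(\mc F_2)\ge C(\vec{\mc F}_2)\ge\frac1Q\left(2-\frac1q-(2m+9)\,q^{-\lfloor L/6\rfloor}\right).$$
\end{theorem}

We will gain one bit from nearly every group of overlapping occurrences of $\bm u$ and $\bm v$. In a uniform sequence, nearly periodic words occur in bursts and form too few groups. There are few such words, so we can afford to supply them separately. Put
$$r\triangleq\lfloor L/6\rfloor\ge1,\qquad K\triangleq q^r,\qquad N\triangleq K+m,$$
so that a sequence of length $N$ has $K$ windows.

\begin{defn}
A word $\bm u\in\mc X^L$ is \emph{regular} if $u_ru_{r+1}\cdots u_{m-r}$ has no period at most $2r$. The set of the other words is denoted by $\mc I$.
\end{defn}
Counting the $2r$ outer symbols separately, we have $|\mc I|<2q^{4r}$. The next lemma estimates an overlap sum of the kind studied by Guibas and Odlyzko~\cite{GO}. It requires nothing of the second word.

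\begin{lemma}\label{lm:overlap}
Let $\bm u$ be regular and $\bm v\ne\bm u$. Let $\bm X$ be uniform on $\mc X^N$, and let $T$ be the number of its windows equal to $\bm u$ or $\bm v$. Then for every $i\in\Z[0,K-1]$,
$$\E\left[\frac1T\ \Big|\ \bm X[i]=\bm u\right]\ge\frac A2,\qquad\text{where }A\triangleq2-\frac1q-5q^{-r}.$$
\end{lemma}
\begin{IEEEproof}
Say that $\bm w\in\mc X^L$ \emph{fits} at the offset $d$ if $u_j=w_{j-d}$ whenever both symbols exist. Given $\bm X[i]=\bm u$, a window $\bm X[i+d]$ equals $\bm w$ with probability $q^{-\min\{|d|,L\}}$ if $\bm w$ fits at $d$, and with probability $0$ otherwise.

Suppose that $\bm w$ fits at two offsets $d<d'$ in $\Z[-r,r]$. Whenever $j$ and $j+d'-d$ are in $\Z[r,m-r]$, we have
$$u_j=w_{j-d}=u_{j+d'-d}.$$
This contradicts the regularity of $\bm u$. So each word fits at no more than one offset in $\Z[-r,r]$. For $\bm u$ this offset is $0$, and for $\bm v$ it is not $0$. Therefore the offsets $0<|d|\le r$ contribute at most $1/q$ to the conditional expectation of $T-1$.

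The offsets $r<|d|<L$ contribute at most $4\sum_{d>r}q^{-d}\le4q^{-r}$. Those with $|d|\ge L$ contribute at most $2K/Q\le2q^{-5r}\le q^{-r}$. Hence
$$\E[\,T-1\mid\bm X[i]=\bm u\,]\le\frac1q+5q^{-r}.$$
The lemma follows because $1/T\ge1-(T-1)/2$ for every integer $T\ge1$.
\end{IEEEproof}

\begin{example}
Let $q=2$ and $m=5$, so that $r=1$. The word $\bm u=000110$ is regular, as $0011$ has neither period $1$ nor period $2$. The word $\bm v=001101$ fits at the offset $1$. In a uniform sequence, the window after an occurrence of $\bm u$ is $\bm v$ with probability $1/2$, which is the term $1/q$ above.
\end{example}

We can now construct the code.
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We may assume $A>0$, since otherwise the bound is trivial. Let $\theta\triangleq1/(Q+K|\mc I|)$, and draw $\bm X\in\mc X^N$ as follows.
\begin{itemize}
\item With probability $Q\theta$, choose $\bm X$ uniformly.
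\item For each $(i,\bm w)\in\Z[0,K-1]\times\mc I$, with probability $\theta$, let $\bm X$ be a fixed sequence whose $i$-th window is $\bm w$. We then say that $(i,\bm w)$ is \emph{planted}.
\end{itemize}
This distribution does not depend on the graph.

Fix an arc $(\bm u,\bm v)$. We attach to $\bm X$ at most one \emph{tag} $(i,\bm w)$, with $\bm w\in\{\bm u,\bm v\}$ and $\bm X[i]=\bm w$. In the uniform case, if $T\ge1$, choose the tag uniformly among the $T$ possibilities. If $(i,\bm w)$ is planted and $\bm w\in\{\bm u,\bm v\}$, use it as the tag. In the other cases there is no tag.

If $\bm w$ is regular, Lemma~\ref{lm:overlap} shows that the tag $(i,\bm w)$ has probability at least $Q\theta\cdot Q^{-1}\cdot A/2$. If $\bm w\in\mc I$, it has probability at least $\theta$. So each of the $2K$ tags has probability at least $\tau\triangleq\theta A/2$. By deleting tags at random, we make each of these probabilities exactly $\tau$. Let $\mu_{i,\bm w}$ be the law of $\bm X$ given the tag $(i,\bm w)$.

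Now define $S$. If there is no tag, let $S=\bm X$. If the tag is $(i,\bm u)$, draw $\bm X'$ independently from $\mu_{i,\bm v}$ and let $S=(i,\bm X,\bm X')$. If the tag is $(i,\bm v)$, draw $\bm X'$ independently from $\mu_{i,\bm u}$ and let $S=(i,\bm X',\bm X)$.

A value $S=(i,\bm x,\bm y)$ arises from each of the two tags with the same probability $\tau\mu_{i,\bm u}(\bm x)\mu_{i,\bm v}(\bm y)$. Given this value, $\bm X$ is therefore uniform on $\{\bm x,\bm y\}$. This set is a chain, because $\bm x[i]=\bm u$ and $\bm y[i]=\bm v$. Hence $H(\bm X\mid S)=2K\tau=K\theta A$ for every arc. Since $K|\mc I|\le2q^{5r}\le2q^{-r}Q$, Lemma~\ref{lm:direct} gives
$$Q\,C(\vec{\mc F}_2)\ge\frac{KQ\theta A}{K+m}\ge\frac{A}{(1+mq^{-r})(1+2q^{-r})}\ge A\left(1-(m+2)q^{-r}\right)\ge A-2(m+2)q^{-r},$$
which is the stated bound.
\end{IEEEproof}

\subsection{optimality for the common code}
\begin{theorem}\label{thm:upper}
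For $q\ge2$, $m\ge5$ and $B=\lfloor m/2\rfloor$,
$$C(\mc F_2)\le\frac1Q\cdot\frac{2-\frac1q+\frac1{qB}}{1-2q^{B-m}}.$$
\end{theorem}
\begin{IEEEproof}
Let $\mc A_n$ be a code for every graph in $\mc F_2$. Let $\mc Y$ be the set of strings of length $m$ with no period at most $B$, so that $|\mc Y|\ge q^m-2q^B$. Fix $\bm y\in\mc Y$, $a,b\in\mc X$ and $\sigma\in\Z[0,B-1]$, and put
$$\bm u\triangleq a\bm y,\qquad\bm v\triangleq\bm yb,\qquad W\triangleq\{\bm u,\bm v\}.$$
Since $\bm y$ is not constant, $\bm u\ne\bm v$. Cut the window positions into the blocks $\Z[\sigma+lB,\sigma+(l+1)B-1]$, $l\in\Z$. Label the blocks independently, each by $\bm u,\bm v,\bm u,\bm v,\dots$ or by $\bm v,\bm u,\bm v,\bm u,\dots$ with equal probability.

Consider a codeword $\bm x$. An occurrence of $\bm y$ starting at the coordinate $i$ \emph{owns} the window $i-1$ if $\bm x[i-1]=\bm u$, and the window $i$ if $\bm x[i]=\bm v$. Every marked window has an owner. Two occurrences of $\bm y$ start at least $B+1$ coordinates apart. So windows with different owners are at least $B$ positions apart, and lie in different blocks.

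It follows that a block which contains a marked window contains either exactly one, or exactly two, namely $\bm u$ immediately followed by $\bm v$. In both cases exactly one of its two labellings agrees with $\bm x$. Hence the cost of $\bm x$ is the number of blocks containing a marked window.

Now choose $a$, $b$ and $\sigma$ uniformly and independently. A given occurrence of $\bm y$ owns a window with probability at most $2/q-1/q^2$. It owns two windows in different blocks with probability at most $1/(q^2B)$. Altogether, the strings of $\mc Y$ occur at most $n$ times in $\bm x$. Averaging the inequality of Lemma~\ref{lm:converse} over $a$, $b$, $\sigma$ and $\bm y$, we obtain
$$\log|\mc A_n|\le\frac n{|\mc Y|}\left(\frac2q-\frac1{q^2}+\frac1{q^2B}\right),$$
and the theorem follows.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.
\begin{corollary}\label{cor:main}
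For $q\ge2$ and $m\ge5$, both $C(\mc F_2)$ and $C(\vec{\mc F}_2)$ are equal to
$$\frac1{q^{m+1}}\left(2-\frac1q+O\Big(\frac1{qm}\Big)\right).$$
\end{corollary}

\begin{remark}
Call $\bm x$ and $\bm y$ \emph{qualitatively independent in windows of length $L$} if $(\bm x[i],\bm y[i])$ takes all $Q^2$ possible values. For $L=1$ this is R\'enyi's notion. A pairwise independent set is a code for $\vec{\mc F}_2$. Conversely, a code for $\vec{\mc F}_2$ becomes pairwise independent after adding a common prefix which contains every word of length $L$. So Corollary~\ref{cor:main} also gives the growth rate of the largest such sets.
\end{remark}

\subsection{edges with a common prefix or suffix of length $m$}
The proof of Theorem~\ref{thm:upper} uses only graphs of the form $G(a\bm y,\bm yb)$. These are at most $qQ$ of the $\binom Q2$ graphs with one edge. If they are excluded, then $\bm v$ cannot fit at the offsets $\pm1$ in Lemma~\ref{lm:overlap}, and the term $1/q$ in Theorem~\ref{thm:lower} improves to $1/q^2$. For the family $\mc P$, there is no loss at all.

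\begin{theorem}\label{thm:prefix}
For all $q\ge2$ and $m\ge1$, $C(\mc P)=2/Q$.
\end{theorem}
\begin{IEEEproof}
For a graph $G(\bm u,\bm v)$, let $T(\bm x)$ be the number of windows of $\bm x$ equal to $\bm u$ or $\bm v$. With independent labels uniform on $\{\bm u,\bm v\}$, the cost of $\bm x$ is $T(\bm x)$. Every word is an end of the same number of edges of the form $\{\bm ya,\bm yb\}$. So the average of $T(\bm x)$ over these edges is $2(n-m)/Q$, and Lemma~\ref{lm:converse} gives $C(\mc P)\le2/Q$.

For the lower bound, let $\bm X$ be uniform on $\mc X^N$, with $N>m$ arbitrary. We generate it from successor lists, as in~\cite{DF}. Choose the first $m$ symbols uniformly, and give each string of length $m$ its own list of $N$ independent uniform symbols. At each step, append the first unused symbol in the list of the last $m$ symbols.

For $G(\bm ya,\bm yb)$, let $S$ reveal the first $m$ symbols and all the lists, except that every $a$ and every $b$ in the list of $\bm y$ is replaced by a blank. Given $S$, the blanks hide independent fair bits. Two different outcomes for $\bm X$ first differ when a blank is read, and there they show the windows $\bm ya$ and $\bm yb$. So the outcomes form a code. An outcome $\bm x$ has conditional probability $2^{-T(\bm x)}$, and hence
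$$H(\bm X\mid S)=\E\,T(\bm X)=\frac{2(N-m)}Q.$$
The uniform distribution is invariant under reversal, so the same holds for the graphs $G(a\bm y,b\bm y)$. Apply Lemma~\ref{lm:direct} and let $N\to\infty$.
\end{IEEEproof}

\begin{example}
For $q=m=2$, $\mc P$ consists of the eight graphs in Cases 1 and 4 of~\cite{CCB}. Their individual capacities are about $0.551$ and $0.406$. The largest asymptotic rate of a common code for all eight is $1/4$.
\end{example}

\section{Capacity of the Family of Graphs with One Clique}
In this section, the unknown edge is replaced by an unknown clique on $k$ vertices. We write
$$t\triangleq\log_qk\le L,\qquad\rho\triangleq k/Q=q^{t-L}.$$

\begin{theorem}\label{thm:clique}
There is an absolute constant $t_0$ such that for all $q\ge2$, $m\ge1$ and $k\le Q$ with $t\ge t_0$,
$$C(\mc F_k)=\left(1+O\Big(\frac{\log^2t}{t}\Big)\right)\rho(2-\rho)\log q.$$
\end{theorem}

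Thus the memoryless upper bound $\rho\log k$ is too large by a factor of about $t/(2-\rho)$. We need two lemmas, one for each inequality, and assume throughout that $t$ is sufficiently large. The first lemma bounds the information carried by a selected set of marked windows once their positions are revealed. For a set $J$ of window positions and any position $i$, let $g_i$ be the distance from $i$ to the largest element of $J$ smaller than $i$, with $g_i=\infty$ if there is none.

\begin{lemma}\label{lm:select}
Let $|W|=k$, and let $\bm X$ be uniform on $\mc X^N$. Let $J$ be a set of positions of marked windows, chosen as a function of $\bm X$. Let $S$ consist of $J$ and of the symbols of $\bm X$ which lie in none of the windows $\bm X[i]$, $i\in J$. Then the support of $\bm X$ given $S$ is a code for $G(W)$, and
$$H(\bm X\mid S)\ge\E\sum_{i\in J}\big(\min\{g_i,t\}\log q-\log t-4\big)-\frac{2N\rho}t.$$
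\end{lemma}
\begin{IEEEproof}
Two different sequences with the same $S$ differ in a window $i\in J$, and this window is marked in both. So they are distinguishable. The selected windows cover $\sum_{i\in J}\min\{g_i,L\}$ symbols. As $S$ is a function of $\bm X$,
\begin{equation}\label{eq:cover}
H(\bm X\mid S)=N\log q-H(S)\ge\E\sum_{i\in J}\min\{g_i,L\}\log q-H(J).
\end{equation}
To bound $H(J)$, put
$$z(g)\triangleq\frac1t\,q^{\min\{g,t\}-\min\{g,L\}}\le\frac12.$$
Scanning the window positions from left to right and including $i$ with probability $z(g_i)$ defines the distribution
$$\pi(J)=\prod_{i\in J}z(g_i)\prod_{i\notin J}\big(1-z(g_i)\big).$$
We have $\sum_{g=1}^Lz(g)\le(t+2)/t\le2$, and $z(g)=\rho/t$ for $g>L$. Hence $\sum_iz(g_i)\le2|J|+N\rho/t$. Since $-\log(1-z)\le2z$ for $0\le z\le1/2$,
$$H(J)\le\E[-\log\pi(J)]\le\E\sum_{i\in J}\Big(\big(\min\{g_i,L\}-\min\{g_i,t\}\big)\log q+\log t+4\Big)+\frac{2N\rho}t.$$
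Substituting this into \eqref{eq:cover} proves the lemma.
\end{IEEEproof}

The second lemma provides cliques whose vertices tend to occur in long runs of consecutive windows. We use a random set of shorter strings as anchors, a device known from document fingerprinting~\cite{Manber}. Assume $\rho\le1-2/t$, and define
$$j\triangleq\lfloor t-5\log t\rfloor,\qquad c\triangleq L-j,\qquad\rho'\triangleq(1+1/t)\rho\le1-1/t.$$
Then $t/2\le j+1\le t$ and $q^{-c}\le q^{j-t}\le t^{-5}$. Define $p$ by $(1-p)^{j+1}=1-\rho'$. By convexity,
$$(j+1)p\le\ln\frac1{1-\rho'}\le\frac{\rho'\ln t}{1-1/t},$$
and so
\begin{equation}\label{eq:p}
p=O\Big(\frac{\rho\log t}t\Big).
\end{equation}
In particular, $p\le\rho$. Let $Y$ contain each string of length $c$ independently with probability $p$, and call its elements \emph{anchors}. Let $W_Y$ be the set of words in $\mc X^L$ which contain an anchor as a substring.

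\begin{lemma}\label{lm:anchor}
With probability at least $1-5/t$, we have $|W_Y|\ge k$ and $|Y|\le tq^{t-j}$.
\end{lemma}
\begin{IEEEproof}
For $\bm w\in\mc X^L$, let $F(\bm w)$ be the set of its substrings of length $c$. In a uniform word, the substrings of length $c$ at two given different positions coincide with probability $q^{-c}$, whether or not they overlap. So $|F(\bm w)|=j+1$ for all but a fraction at most $t^2q^{-c}\le t^{-3}$ of the words. Hence
$$\E|W_Y|\ge(1-t^{-3})\rho'Q\ge\Big(1+\frac1{2t}\Big)k.$$
The covariance of the events $\bm w\in W_Y$ and $\bm w'\in W_Y$ is
$$(1-p)^{|F(\bm w)\cup F(\bm w')|}-(1-p)^{|F(\bm w)|+|F(\bm w')|}\le p\,|F(\bm w)\cap F(\bm w')|.$$
A string of length $c$ is contained in at most $(j+1)q^j$ words. Therefore
$$\mathrm{Var}|W_Y|\le pq^c(j+1)^2q^{2j}=\frac p\rho(j+1)^2q^{j-t}k^2\le t^{-3}k^2.$$
By Chebyshev's inequality, $|W_Y|<k$ has probability at most $4/t$. Finally, $\E|Y|=pq^c\le q^{t-j}$, so $|Y|>tq^{t-j}$ has probability at most $1/t$.
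\end{IEEEproof}

We are now ready to prove both bounds.
\begin{IEEEproof}[Proof of Theorem~\ref{thm:clique}]
We first prove the lower bound. Fix any $W$ of size $k$, and let $\bm X$ be uniform on $\mc X^N$. Put
$$d\triangleq\min\{L,\lceil t+\log t\rceil\},\qquad\Gamma\triangleq\bigcup_{i:\,\bm X[i]\in W}\Z[i,i+d].$$
Given $\bm X[i-d]$, the window $\bm X[i]$ is uniform on $q^d$ words. So it is marked with conditional probability at most $kq^{-d}\le\rho+1/t$. A position $i$ belongs to $\Gamma$ if either of these two windows is marked. By inclusion-exclusion over $i\in\Z[d,N-L]$,
\begin{equation}\label{eq:gamma}
\E|\Gamma|\ge(N-L-d)\,\rho\Big(2-\rho-\frac1t\Big).
\end{equation}

By a fixed rule, choose a minimal set $J$ of marked positions whose intervals $\Z[i,i+d]$ still have union $\Gamma$. By minimality, no point lies in three of these intervals. Thus $|J|\le2|\Gamma|/(d+1)$. Moreover, since $t\le d+1$,
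$$\sum_{i\in J}\min\{g_i,t\}\ge\frac t{d+1}\sum_{i\in J}\min\{g_i,d+1\}=\frac{t\,|\Gamma|}{d+1}.$$
Lemma~\ref{lm:select} now gives
$$H(\bm X\mid S)\ge\frac{t\log q-2\log t-8}{d+1}\,\E|\Gamma|-\frac{2N\rho}t.$$
This and \eqref{eq:gamma} hold for every $W$, with the same distribution of $\bm X$. Applying Lemma~\ref{lm:direct} and letting $N\to\infty$, we obtain
$$C(\mc F_k)\ge\frac{t\log q-2\log t-8}{t+\log t+2}\,\rho\Big(2-\rho-\frac1t\Big)-\frac{2\rho}t=\left(1-O\Big(\frac{\log t}t\Big)\right)\rho(2-\rho)\log q.$$

Now we prove the upper bound. If $\rho>1-2/t$, then $\rho(2-\rho)\ge1-4/t^2$, and $C(\mc F_k)\le\log q$ suffices. So assume $\rho\le1-2/t$. Let $B\triangleq\lceil t^2\rceil$, and let $\mc A_n$ be a code for every graph in $\mc F_k$. It is enough to consider $n$ such that $B$ divides $n-m$. Cut the window positions into blocks of $B$ positions. The windows of a block span a \emph{segment} of $B+m$ symbols, which has $B+j$ places for a string of length $c$.

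Fix a set $Y$ satisfying the two inequalities of Lemma~\ref{lm:anchor}. Since $|W_Y|\ge k$, $\mc A_n$ is a code for $G(W_Y)$. We label each block, independently, by the windows of a random string of length $B+m$ generated as follows.
\begin{enumerate}
\item Start with independent uniform symbols.
\item Choose an integer $h\ge1$ with probability $2^{-h}$.
\item Independently $h$ times, overwrite a uniformly chosen place with a uniformly chosen anchor.
\end{enumerate}

Consider one segment of a codeword, and let $h$ be the number of occurrences of anchors in it. The \emph{left flank} of an occurrence consists of the $j$ symbols before it, and the \emph{right flank} of the $j$ symbols after it, as far as they lie in the segment. Let $f$ be the number of symbols lying in at least one flank.

If $h=0$, the block has no marked window and costs nothing. Otherwise, Steps 2 and 3 write exactly these $h$ occurrences with probability at least $(2(B+j)|Y|)^{-h}$. Given this, the remaining flank symbols are all correct with probability at least $q^{-f}$. Every marked window lies within an occurrence and its two flanks, so all marked windows then get correct labels. Hence the block contributes to the cost at most
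\begin{equation}\label{eq:cost}
h\Lambda+f\log q,\qquad\text{where }\Lambda\triangleq\log\big(2(B+j)tq^{t-j}\big)=O(\log t\cdot\log q).
\end{equation}

The quantity \eqref{eq:cost} is defined and non-negative for every $Y$. We bound its expectation over the unconditioned random set $Y$, for a fixed segment. By \eqref{eq:p},
$$\E[h]\,\Lambda=(B+j)p\Lambda=O\Big(\frac{\log^2t}t\Big)B\rho\log q.$$
A given symbol lies in a left flank only if one of at most $j$ given strings is an anchor. This has probability at most $\rho'$, and the same holds for right flanks. It lies in some flank with probability at most $1-(1-p)^{2j}\le\rho'(2-\rho')$. Only the first $B+j$ symbols can lie in a left flank, and only the last $B+j$ in a right flank. Therefore
$$\E[f]\le\min\big\{2(B+j)\rho',\ (B+m)\rho'(2-\rho')\big\}.$$
If $\rho\le1/t$, we use the first term. If $\rho>1/t$, then $L=t+\log_q(1/\rho)\le2t$, and we use the second. In both cases,
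$$\E[f]\le\big(1+O(1/t)\big)B\rho(2-\rho).$$

Sum \eqref{eq:cost} over the $(n-m)/B$ blocks and average over the codewords. By Lemmas~\ref{lm:converse} and~\ref{lm:anchor}, the result is at least $\log|\mc A_n|$ with probability at least $1-5/t$. Taking expectations gives
$$\Big(1-\frac5t\Big)\log|\mc A_n|\le n\left(1+O\Big(\frac{\log^2t}t\Big)\right)\rho(2-\rho)\log q,$$
and the theorem is proved.
\end{IEEEproof}

\section{Conclusion}
We have determined, asymptotically in $m$, the largest rate of a code that works for every channel with $m$ memories and a non-empty graph. A known edge allows a rate of at least $1/(m+1)$, while an unknown edge allows $(2-1/q+o(1))q^{-(m+1)}$. For an unknown clique on $k=\rho q^{m+1}$ vertices, the capacity is asymptotic to $\rho(2-\rho)\log q$ as $\log_qk\to\infty$.

We have not determined $C(\mc F_2)$ exactly for any fixed $m\ge1$. The 28 binary one-edge graphs with two memories would be a natural case to try. It would also be of interest to find the limiting behaviour of $q^{m+1}C(\mc F_k)$ for fixed $k\ge3$, which is covered by neither Corollary~\ref{cor:main} nor the asymptotics of Theorem~\ref{thm:clique}.

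\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol. 2, pp. 8--19, 1956.
\bibitem{ACZ} R. Ahlswede, N. Cai, and Z. Zhang, ``Zero-error capacity for models with memory and the enlightened dictator channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, pp. 1250--1252, 1998.
\bibitem{CFK} G. Cohen, E. Fachini, and J. K\"orner, ``Zero-error capacity of binary channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 3--7, 2016.
\bibitem{CCGY} Q. Cao, N. Cai, W. Guo, and R. W. Yeung, ``On zero-error capacity of binary channels with one memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, pp. 6771--6778, 2018.
\bibitem{CCB} Q. Cao, Q. Chen, and B. Bai, ``On zero-error capacity of graphs with one edge,'' arXiv:2406.17223, 2024.
\bibitem{CKS} G. Cohen, J. K\"orner, and G. Simonyi, ``Zero-error capacities and very different sequences,'' in \emph{Sequences}, R. M. Capocelli, Ed. Springer, 1990, pp. 144--155.
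\bibitem{PT} S. Poljak and Zs. Tuza, ``On the maximum number of qualitatively independent partitions,'' \emph{J. Combin. Theory Ser. A}, vol. 51, pp. 111--116, 1989.
\bibitem{GKV93} L. Gargano, J. K\"orner, and U. Vaccaro, ``Sperner capacities,'' \emph{Graphs Combin.}, vol. 9, pp. 31--46, 1993.
\bibitem{GKV94} L. Gargano, J. K\"orner, and U. Vaccaro, ``Capacities: from information theory to extremal set theory,'' \emph{J. Combin. Theory Ser. A}, vol. 68, no. 2, 1994.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{Tuza} Zs. Tuza, ``Inequalities for two set systems with prescribed intersections,'' \emph{Graphs Combin.}, vol. 3, pp. 75--80, 1987.
\bibitem{GO} L. J. Guibas and A. M. Odlyzko, ``String overlaps, pattern matching, and nontransitive games,'' \emph{J. Combin. Theory Ser. A}, vol. 30, pp. 183--208, 1981.
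\bibitem{DF} P. Diaconis and D. Freedman, ``De Finetti's theorem for Markov chains,'' \emph{Ann. Probab.}, vol. 8, pp. 115--130, 1980.
\bibitem{Manber} U. Manber, ``Finding similar files in a large file system,'' in \emph{Proc. USENIX Winter Technical Conference}, 1994.
\end{thebibliography}
\end{document}
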